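# The Breakdown Point of Smoothed High-Quantile Regression in Low and High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many outlying responses it takes to destroy a smoothed regression quantile whose level $1-\alpha$ is close to one. A sample quantile withstands about $n\alpha$ of them. We show that a regression quantile with an intercept and $p=o(n)$ Gaussian features can be far more fragile. Its asymptotic breakdown point is found with the exact constant, for randomly and for adversarially placed outliers, and for every kernel, bandwidth and error distribution. In small dimensions the two breakdown points are $\alpha$ and $\alpha/2$. When $p$ is much larger than $n\alpha\log(n/p)$, both collapse to $2n\alpha^2\log(n/p)/p$, until a single outlier suffices at $p\approx2(n\alpha)^2\log(n/p)$. The same collapse holds for bounded independent features. We also obtain the maximum bias curve under light-tailed errors and, allowing $p>n$, the smallest $\ell_1$ penalty that prevents breakdown.

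**Keywords:** breakdown point, contaminated data, high-quantile regression, maximum bias, phase transition

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) are widely used for their resistance to outlying responses. For the median, this resistance is well quantified. He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) related the breakdown point to the design. For Gaussian designs with $p/n\to0$, the worst-case tolerable fraction is about $0.239$; see Dwork et al. (2007) and Karmalkar and Price (2019). Donoho and Tanner (2009) gave related typical and worst-case thresholds for $\ell_1$ minimization in proportional dimensions.

Many applications call for a level near the boundary; see Chernozhukov (2005) for fixed dimensions and Tang et al. (2024) for sparse models. Bai et al. (2021) and Gibbs et al. (2025) studied how a growing dimension distorts the coverage of regression quantiles. These works concern clean data. Diakonikolas et al. (2026) obtained minimax rates under contaminated responses for the Gaussian linear model, where no quantile level is involved.

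The paper *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*, cited below as SHQR, brings together a high level $1-\alpha$, a contamination ratio $\delta$ and a growing dimension. It bounds the error of the convolution-smoothed estimators of Tan et al. (2022) and He et al. (2023) under sufficient conditions, such as $\delta\lesssim\alpha^3$ for Gaussian errors. Its simulations go well beyond these conditions, to $p=200$ features with only $n\alpha=5$ expected exceedances. This raises the question of where such a fit actually fails, and whether the answer depends on the dimension.

In this paper, we answer the question for the fit with an intercept. We determine two exact breakdown curves, which depend only on the ratio of $p$ to $n\alpha\log\{n/(p+n\alpha)\}$. When this ratio is large, the breakdown point is quadratic in $\alpha$ and decreases with the dimension. The median shows no such effect when $p=o(n)$. Below the threshold we compute the maximum bias, and in high dimensions we find the critical penalty. To our knowledge, no earlier result gives even the order of the breakdown point in the collapsed regime.

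Section 2 gives the setup and Section 3 the main results. Section 4 contains a numerical illustration, Section 5 concludes, and all proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max(t,0)$, $\bar x=n^{-1}\sum_ix_i$ and $x_S=\sum_{i\in S}x_i$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

## 2 Breakdown of Smoothed High-Quantile Regression

Let $\rho(t)=t^+-\alpha t$ be the check function at level $1-\alpha$. Let $W$ have kernel density $K$, and put $\phi_h(t)=E\rho(t+hW)$ for a bandwidth $h\ge0$. The choice $h=0$ gives ordinary quantile regression. Given $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, we study the minimizers $(\hat b,\hat\theta)$ of

$$
\frac1n\sum_{i=1}^n\phi_h(y_i-b-\langle\theta,x_i\rangle)+\lambda\|\theta\|_1,\qquad\lambda\ge0. \tag{1}
$$

A set $S\subset\{1,\dots,n\}$ is called *breaking* if these minimizers form an unbounded set as $(y_i)_{i\in S}$ ranges over $\mathbb R^S$, with all other data held fixed.

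We consider two ways of choosing $S$. In the gross error model of Huber (1964), as used in SHQR, $S$ is independent of the clean data and has about $n\delta$ elements. By conditioning, we may treat it as nonrandom. In the adversarial model, $S$ is chosen after seeing the design. The smallest size of a breaking set, divided by $n$, is then the usual finite-sample breakdown point for response outliers. In both models the outlying values may depend on all the data.

**Assumption 1.**

(a) *The kernel $K$ is a symmetric density with $E|W|<\infty$.*

(b) *The level satisfies $\alpha\to0$ and $m:=n\alpha\ge1$.*

(c) *The feature vectors $x_i$ are independent $N(0,I_p)$.*

When $\lambda=0$, affine equivariance extends the breakdown results from (c) to any nondegenerate Gaussian design.

Problem (1) differs from that of SHQR in two ways. First, we drop the constraint $\|\theta\|\le r$. If it is restored, a diverging slope becomes an estimate on the boundary of the ball, however large $r$ is. Second, we fit an intercept, and this matters. With centered features and no intercept, the target quantile at the mean feature vector is assumed known, and $\alpha$ affects the dependence of the loss on $\theta$ only through the mean-zero term $\alpha\langle\theta,\bar x\rangle$. Our results concern the usual situation in which that quantile is unknown, and they do not contradict those of SHQR.

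## 3 Main Results

### 3.1 Breakdown and Maximum Bias in Low Dimensions

Throughout this subsection, $\lambda=0$ and $p/n\to0$. Define

$$
L=\log\frac n{p+m},\qquad\kappa=\frac p{2mL},
$$

so that $L\to\infty$. Let $\tau:[0,\infty)\to[1,\infty)$ be the inverse of $\Lambda(t)=t-1-\log t$, $t\ge1$. Let $k_H$ and $k_A$ be the unique roots in $(0,m)$ of

$$
k_Hp=2L(m-k_H)^2,\qquad k_Ap\,\tau(2k_AL/p)=2L(m-k_A)^2. \tag{2}
$$

**Theorem 3.1.** *Suppose Assumption 1 holds, and let $k=k_n\in\{1,\dots,n\}$. The following hold for arbitrary responses and any sequence of bandwidths.*

(a) *The probability that a nonrandom set of size $k$ is breaking tends to zero if $\limsup k/k_H<1$, and to one if $\liminf k/k_H>1$.*

(b) *The probability that some set of size $k$ is breaking tends to zero if $\limsup k/k_A<1$, and to one if $\liminf k/k_A>1$.*

The ratios $k_H/m$ and $k_A/m$ are continuous functions of $\kappa$ alone. Since $1+s\le\tau(s)\le1+s+\sqrt{2s}$, we have

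$$
\begin{aligned}
&k_H\sim m,\quad k_A\sim m/2 &&\text{if }\kappa\to0,\\
&k_H\sim k_A\sim k_0:=2m^2L/p &&\text{if }\kappa\to\infty.
\end{aligned} \tag{3}
$$

The critical contamination ratio is therefore of order $\min(\alpha,n\alpha^2L/p)$, and no amount of smoothing changes it. Above either threshold, breakdown is produced simply by sending the outlying responses to $+\infty$.

The equations (2) express a balance. The optimality conditions give the observations weights in $[0,1]$, with total $m$, whose weighted feature mean is $\bar x$. An outlier far above the fit has weight close to one. Thus $k$ random outliers contribute a vector of length about $\sqrt{kp}$, and the best chosen $k$ gain a factor $\sqrt\tau$. Each remaining unit of weight can offset a length of about $\sqrt{2L}$.

**Corollary 3.2.** *(A Single Outlier) Suppose Assumption 1 holds and $m\ge2$. The probability that a given observation is breaking on its own tends to one if $\liminf p/\{2(m-1)^2L\}>1$, and to zero if $\limsup p/\{2(m-1)^2L\}<1$.*

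Above this threshold, the proof shows that the observation cannot lie strictly above the unsmoothed fit, whatever its response. Hence the corollary also locates the dimension at which the unrandomized full conformal cutoff described in Gibbs et al. (2025, Section 2.3) becomes infinite. Here $n$ includes the test point.

The collapse, including its constant, extends beyond Gaussian features.

**Theorem 3.3.** *Suppose Assumption 1(a) and (b) hold and $\kappa\to\infty$. Let the $x_i$ be i.i.d., with independent coordinates of mean zero and variance one, all bounded by a fixed constant $M$. Then both parts of Theorem 3.1 hold with the threshold $k_0$.*

The error distribution plays no role in breakdown, but it determines the bias below the threshold. Put $e_\alpha=\inf_{s\ge0}\{s+E(W-s)^+/\alpha\}$.

**Assumption 2.** *The clean responses are $y_i=b_0+\langle\theta_0,x_i\rangle+\epsilon_i$ with $\epsilon_i=Q(E_i)$. The $E_i$ are independent standard exponential variables, independent of the design. The function $Q$ is concave and differentiable on $(0,\infty)$, with $Q'>0$. The bandwidth satisfies $he_\alpha=o\{LQ'(L)\}$.*

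Here $Q(s)$ is the error quantile at level $1-e^{-s}$, and $Q'(s)$ is the reciprocal hazard rate at that quantile. Every log-concave error density has such a $Q$. For a compactly supported kernel, $e_\alpha$ is bounded. Let $B(S)$ be the supremum of $\|\hat\theta-\theta_0\|$ over all values of the responses in $S$ and all minimizers.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold. Let $S$ be nonrandom of size $k\ge0$, with $\limsup k/m<1$ and*

$$
\frac{\sqrt{kp}}{(m-k)\sqrt{2L}}\to\omega\in[0,1).
$$

*Then for every $0<\eta<1-\omega^2$, with high probability,*

$$
(\omega-\eta)\,Q'\{(1-\omega^2+\eta)L\}\le\frac{B(S)}{\sqrt{2L}}\le(\omega+\eta)\,Q'\{(1-\omega^2-\eta)L\}.
$$

The value $\omega=1$ corresponds to $k=k_H$. For $\omega>0$, the bias is governed by the hazard rate at tail probability about $(p/n)^{1-\omega^2}$. The next two corollaries follow by substituting $Q'(s)\sim\sigma/\sqrt{2s}$ and $Q'(s)=e^{\beta s}$, respectively.

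**Corollary 3.5.** *(Gaussian Case) Under the conditions of Theorem 3.4 with $N(0,\sigma^2)$ errors,*

$$
B(S)\to\frac{\sigma\omega}{\sqrt{1-\omega^2}}\quad\text{in probability}.
$$

**Corollary 3.6.** *(Generalized Pareto Case) Under the conditions of Theorem 3.4, let the errors be generalized Pareto with unit scale and shape $\beta\le0$. If $\beta=0$, then $B(S)/\sqrt{2L}\to\omega$ in probability. If $\beta<0$ and $\omega>0$, then*

$$
B(S)=(p/n)^{|\beta|(1-\omega^2)+o_P(1)}.
$$

Taking $k=0$ in Corollary 3.5 shows that the slope is consistent on clean Gaussian data throughout the range $p=o(n)$. The single outlier of Corollary 3.2 therefore destroys an estimate that would otherwise be consistent.

### 3.2 The Critical Penalty in High Dimensions

We now drop the condition $p/n\to0$. Since the intercept is unpenalized, more than $m$ outliers are breaking for every $\lambda$. For fewer outliers there is a sharp critical penalty.

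**Theorem 3.7.** *Suppose Assumption 1 holds. Let $S$ be nonrandom of size $k\ge1$ with $\limsup k/m<1$. Put $d=\min(n,m^2/k)$, and assume that $\log(p/d)/\log\log(1/\alpha)\to\infty$. Define*

$$
\lambda_c=n^{-1}\sqrt{2k\log(p/d)}.
$$

*For arbitrary responses and bandwidths, the probability that $S$ is breaking tends to zero if $\liminf\lambda/\lambda_c>1$, and to one if $\limsup\lambda/\lambda_c<1$.*

In terms of $\delta=k/n$,

$$
\lambda_c=\left[\frac{2\delta}n\log\left\{\frac pn\max\left(1,\frac\delta{\alpha^2}\right)\right\}\right]^{1/2}.
$$

No sparsity assumption is needed. Under the conditions of the theorem, any $\lambda\ge\{2\alpha(\log p)/n\}^{1/2}$ prevents breakdown for $\delta\le(1-\eta)\alpha$, for each fixed $\eta>0$. This includes the rule $\lambda=0.5\{(\log p)/n\}^{1/2}$ used in SHQR. Against randomly placed outliers, the penalty thus restores the breakdown point of the sample quantile.

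## 4 A Numerical Illustration

The table gives the solutions of (2). These are evaluations of the formulas and not simulation results.

| $\kappa$ | $\to0$ | $0.01$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|---|
| $k_H/m$ | $1$ | $0.90$ | $0.73$ | $0.38$ | $0.084$ |
| $k_A/m$ | $0.5$ | $0.49$ | $0.43$ | $0.27$ | $0.076$ |

The mechanism is visible at moderate sizes. Take $n=500$, $p=200$ and $\alpha=0.01$, as in SHQR, and fit an intercept without a penalty. Put $Z_i=-\langle x_1,x_i\rangle/\|x_1\|$ for $i\ge2$. By Lemma A.1(a), the first observation is breaking unless

$$
0.99\|x_1\|\le(\text{sum of the four largest }Z_i)-0.01\sum_{i\ge2}Z_i.
$$

The left side has mean about $14.0$. The right side has mean at most $4(2.4)+499E(Z_2-2.4)^+<11$.

## 5 Conclusion

The robustness of a high regression quantile depends on the number of features relative to the number of expected exceedances. We have determined this dependence exactly, along with the bias before breakdown and the penalty that prevents it. Our results describe the estimator (1) and are not minimax lower bounds. We have not determined the bias curve for heavy-tailed errors, nor the bias curve or critical penalty for adversarially placed outliers.

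## Appendix: Technical Proofs

We take $n$ large, so that $\alpha<1/4$. The letters $c,C$ denote positive constants that do not depend on $n$. Gaussian concentration refers to the bound $P(f-Ef>s)\le e^{-s^2/2}$ for a 1-Lipschitz function $f$ of a standard Gaussian vector.

### A.1 Optimality Conditions

Define the compact set

$$
\mathcal U=\Big\{u\in[0,1]^n:\ \sum_iu_i=m,\ \Big\|\sum_i(u_i-\alpha)x_i\Big\|_\infty\le n\lambda\Big\}.
$$

For $\lambda=0$, this is the feasible set of the regression rank scores of Gutenbrunner and Jurečková (1992). At a minimizer of (1) with residuals $r_i$, there is $u\in\mathcal U$ with

$$
u_i-\alpha\in\partial\phi_h(r_i),\qquad\Big\langle\hat\theta,\sum_i(u_i-\alpha)x_i\Big\rangle=n\lambda\|\hat\theta\|_1. \tag{4}
$$

For $h>0$, this gives $u_i=P(W>-r_i/h)$. We use three consequences, valid for any $S$.

* (F1) At most $2m$ residuals are positive, since $r_i>0$ implies $u_i\ge1/2$.
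* (F2) We have $\sum_{i\notin S}u_ir_i\ge-hme_\alpha$. For $h=0$, each term is nonnegative. For $h>0$ and $s\ge0$, Markov's inequality gives $u_i(-r_i/h)\le u_is+E(W-s)^+$. Sum over $i$ and minimize over $s$.
* (F3) The $u$-weighted mean of the residuals outside $S$ is at least their ordinary mean, since $(u_i-u_j)(r_i-r_j)\ge0$.

For $|S|<m$ and $u\in[0,1]^S$, put

$$
q=m-\sum_{i\in S}u_i,\qquad a=\frac1q\Big(\sum_{i\in S}u_ix_i-m\bar x\Big). \tag{5}
$$

Let $\bar x_c$ be the mean of the features outside $S$. Let $\psi(v)$ be the $(\lfloor3m\rfloor+1)$-th largest of the $n$ numbers $-\langle v,x_i\rangle$.

**Lemma A.1.**

(a) *If no $u\in\mathcal U$ equals one on all of $S$, then $S$ is breaking.*

(b) *If $|S|<m$ and $S$ is breaking, then the slopes are unbounded, and there are a unit vector $v$ and $u\in[0,1]^S$ with*

$$
\max\{\psi(v),-\langle v,\bar x_c\rangle\}+n\lambda\|v\|_1/q\le\langle v,a\rangle. \tag{6}
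$$

*Proof.* (a) Let $\min_{i\in S}y_i\to\infty$. If a subsequence of minimizers stayed bounded, then $u_i\to1$ along it for all $i\in S$. A limit point in $\mathcal U$ would contradict the hypothesis.

(b) Take a divergent sequence of minimizers. If its slopes were bounded along a subsequence, then $\hat b\to\pm\infty$ along a further one, and $\sum_{i\notin S}u_i$ would tend to $0$ or $n-|S|$. But this sum is $q\in[m-|S|,m]$. Hence $\|\hat\theta\|\to\infty$.

Pass to a subsequence on which $u$ converges and $\hat\theta/\|\hat\theta\|\to v$. More than $2m$ indices outside $S$ satisfy $-\langle v,x_i\rangle\ge\psi(v)$, so (F1) gives $\liminf\hat b/\|\hat\theta\|\ge\psi(v)$. Dividing (F2) and (F3) by $\|\hat\theta\|$, we obtain in the limit

$$
-\frac1q\sum_{i\notin S}u_i\langle v,x_i\rangle\ge\max\{\psi(v),-\langle v,\bar x_c\rangle\}.
$$

By (4), the left side equals $\langle v,a\rangle-n\lambda\|v\|_1/q$. ∎

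### A.2 Auxiliary Lemmas

In Sections A.2–A.5, $\lambda=0$ and $p/n\to0$. In particular $\|\bar x\|=o_P(1)$.

**Lemma A.2.** *For the designs of Theorems 3.1 and 3.3, the following hold with high probability.*

(a) *Every open or closed halfspace of probability at least $100Le^{-L}$ contains more than $3m$ sample points. This applies to the points $x_i$ and, under Assumption 2, to the $n$ clean pairs $(\epsilon_i,x_i)$.*

(b) *Every $u\in\mathcal U$ satisfies $\|u\|^2\le Cm^2L/(p+m)$.*

*Proof.* (a) The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that, for a class with growth function $\mathbb S$,

$$
P\big\{P_n(H)<P(H)-s\sqrt{P(H)}\text{ for some }H\big\}\le4\mathbb S(2n)e^{-ns^2/4}.
$$

Our halfspaces have VC dimension at most $p+2$, so Sauer's lemma gives $\log\mathbb S(2n)\le3(p+m)(L+1)$. With $s^2=25Le^{-L}$ we have $ns^2=25L(p+m)$, and the bound tends to zero. Off this event, $nP_n(H)\ge nP(H)/2\ge50L(p+m)>3m$.

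(b) If $p\le mL$, use $\|u\|^2\le m$. Otherwise $p>L\to\infty$, and we use the theorem of Garnaev and Gluskin (1984) in its sub-Gaussian form (Mendelson et al., 2007). For a $p\times n$ matrix with i.i.d. isotropic sub-Gaussian rows, or with independent standardized uniformly sub-Gaussian entries, it states that with probability at least $1-2e^{-cp}$ all kernel vectors satisfy $\|w\|^2\le C\|w\|_1^2\log(en/p)/p$. Apply this to $w_i=u_i-\alpha$. We have $\|w\|_1\le2m$, $\|u\|^2=\|w\|^2+m^2/n$ and $\log(en/p)\le L+2$, which give the claim. ∎

For a fixed set $S$ and a constant $A\ge1$, let $\Pi$ consist of the nonnegative vectors $(\pi_i)_{i\notin S}$ with $\sum\pi_i\le1$ and $\|\pi\|^2\le r^2:=AL/(p+m)$. Note that $nr^2=ALe^L$. Since $(t^+)^2\le e^t$, the Cauchy–Schwarz inequality gives, for any numbers $F_i$ and any $s\ge0$,

$$
\sup_{\pi\in\Pi}\sum\pi_iF_i\le s+\Big(r^2e^{-s}\sum e^{F_i}\Big)^{1/2}. \tag{7}
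$$

**Lemma A.3.** *Let the design be Gaussian, put $\gamma=1-1/L$, and let $E_i\ge0$ be numbers with $\sum e^{\gamma E_i}\le nL^2$. For each $\nu>0$ there is $c=c(A,\nu)>0$ such that, for large $n$ and every fixed $z$ with $\|z\|^2\le2L$, the inequality*

$$
\sup_{\pi\in\Pi}\sum\pi_i(E_i-\langle z,x_i\rangle)\le(1+\nu)L+\|z\|^2/2 \tag{8}
$$

*fails with probability at most $e^{-cp}$. For $z=0$ it holds surely.*

*Proof.* Apply (7) with $F_i=\gamma(E_i-\langle z,x_i\rangle)$ and $s=L+\log(AL^3)+\gamma^2\|z\|^2/2$. By Jensen's inequality, the left side of (8) has mean at most $(s+1)/\gamma\le L+o(L)+\|z\|^2/2$. It is an $r\|z\|$-Lipschitz function of the design, and $r^2\|z\|^2\le2AL^2/p$. Gaussian concentration completes the proof. ∎

The next lemma combines a truncated second moment with concentration. Using concentration to strengthen a weak second moment bound is an idea of Frieze (1990).

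**Lemma A.4.** *Let the design be Gaussian, with $1\le k=o(p)$ and $N=\lfloor n/k\rfloor$. If a fixed $t>1$ satisfies $p\Lambda(t)/2\le k\log N$ for large $n$, then $\max_{|S|=k}\|x_S\|^2\ge\{t-o_P(1)\}kp$.*

*Proof.* Let $P^*$ be the law of $k$ vectors $g_1,\dots,g_k\in\mathbb R^p$ whose $p$ coordinate slices are independent $N\{0,I_k+(t-1)\mathbf 1\mathbf 1^\top/k\}$. For $T\subset\{1,\dots,k\}$, let $\ell_T$ be the density of $(g_j)_{j\in T}$ under $P^*$ relative to the standard Gaussian law. Write $\ell$ for the full density, and set $\ell_\emptyset=1$. For nonempty $T$, put $t_T=1+(t-1)|T|/k$ and $\chi_T=\|g_T\|^2/(|T|t_T)$. Then $\chi_T\sim\chi_p^2$ under $P^*$, and

$$
2\log\ell_T=(t_T-1)\chi_T-p\log t_T.
$$

Let $\nu_n=(k/p)^{1/4}$, and let $G$ be the event that $|\chi_T/p-1|\le\nu_n$ for all nonempty $T$. Then $P^*(G^c)\le2^{k+1}e^{-p\nu_n^2/8}\to0$. Convexity gives $\Lambda(t_T)\le|T|\Lambda(t)/k$, so on $G$ we have $\ell_T\le N^{|T|}e^{tp\nu_n}$ for every $T$.

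Form $k$ disjoint blocks of $N$ observations. For each choice $\sigma$ of one observation per block, let $X^\sigma$ be the resulting $k$-tuple of features. Put $\Xi=N^{-k}\sum_\sigma(\ell1_G)(X^\sigma)$, so that $E\Xi=P^*(G)\to1$. If $\sigma$ and $\sigma'$ agree exactly in the blocks $T$, integrating out the other entries of $\sigma'$ gives

$$
E\{(\ell1_G)(X^\sigma)\,\ell(X^{\sigma'})\}=E^*(\ell_T1_G)\le N^{|T|}e^{tp\nu_n}.
$$

Such pairs make up a fraction at most $N^{-|T|}$ of all pairs. Hence $E\Xi^2\le2^ke^{tp\nu_n}$, and $P(\Xi>0)\ge(E\Xi)^2/E\Xi^2\ge e^{-o(p)}$.

On $\{\Xi>0\}$, the 1-Lipschitz function $Y=\max_{|S|=k}\|x_S\|/\sqrt k$ is at least $\{pt(1-\nu_n)\}^{1/2}$. Gaussian concentration first forces $EY\ge\sqrt{pt}-o(\sqrt p)$, and then gives $Y\ge\sqrt{pt}-o_P(\sqrt p)$. ∎

Finally, for at most $n$ standard normal variables $Z_i$, we have, uniformly over weights $u_i\in[0,1]$,

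$$
\sum u_iZ_i\le\sqrt{2\log(1/\alpha)}\sum u_i+O_P(m). \tag{9}
$$

This holds because $\sum\{Z_i-\sqrt{2\log(1/\alpha)}\}^+$ has mean at most $m$.

### A.3 Proof of Theorem 3.1

Write $k_*$ for $k_H$ in part (a) and for $k_A$ in part (b). Let $\eta\in(0,1)$ be fixed.

*Below the threshold.* Suppose $k\le(1-\eta)k_*$, so that $m-k\ge\eta m$. Let $D$ be the maximum of $\|x_T\|$, taken over $T\subset S$ in (a) and over $|T|\le k$ in (b). We claim that, with high probability,

$$
D\le(1-\eta/3)(m-k)\sqrt{2L}. \tag{10}
$$

Given (10), convexity of the norm shows that all the vectors in (5) satisfy $\|a\|\le(D+m\|\bar x\|)/(m-k)\le(1-\eta/4)\sqrt{2L}$. Lemma A.2(a) gives $\psi(v)\ge(1-\eta/5)\sqrt{2L}$ for all unit $v$. Thus (6) is impossible, and there is no breakdown.

In part (a), Gaussian concentration and a union bound over $2^k$ subsets give

$$
D\le\sqrt{kp}+O_P(k). \tag{11}
$$

Since $kp\le2(1-\eta)L(m-k)^2$ by (2), the claim follows.

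In part (b), put $k'=(1-\eta)k_A\ge1$. By (3) and continuity, $k'\ge cm/(1+\kappa)$, so $(p+m)/k'\le CL(1+\kappa)^2$. Also $k'\log(1+\kappa)\le m\kappa=p/(2L)$. The logarithm of the number of sets of size at most $k'$ is therefore at most

$$
k'\log(en/k')=k'L+o(k'L+p). \tag{12}
$$

Fix $\nu>0$, and put $\tau'=\tau(2k'L/p)$ and $c_\nu=\nu-\log(1+\nu)>0$. Since $\tau'\ge1+2k'L/p$,

$$
p\Lambda\{(1+\nu)\tau'\}/2\ge k'L+c_\nu(k'L+p/2).
$$

We now use the Chernoff bound $P(\chi_p^2\ge pt)\le e^{-p\Lambda(t)/2}$, valid for $t\ge1$. Together with (12), it shows that with high probability

$$
D^2\le(1+\nu)k'p\tau'\le2(1+\nu)(1-\eta)L(m-k_A)^2.
$$

For small $\nu$, this gives (10).

*Above the threshold.* Suppose $k\ge(1+\eta)k_*$. It suffices to argue along subsequences. If $k>m$, Lemma A.1(a) applies at once. We may therefore assume that $k\le m$ and $\kappa\to\kappa_0\in[0,\infty]$.

Put $\bar q=m-k_*\ge\eta m/(1+\eta)$. On the event of Lemma A.2(b), if $|S|=k$ and $u\in\mathcal U$ equals one on $S$, then $\pi=(u_i/\bar q)_{i\notin S}$ belongs to $\Pi$ for a suitable constant $A$. Moreover, $-\sum\pi_ix_i=(x_S-m\bar x)/\bar q$.

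Call $S$ *regular* if (8) holds with $E_i=0$, $\nu=\eta/4$ and $z=\sqrt{2L}\,x_S/\|x_S\|$. For a regular $S$, the existence of such a $u$ forces

$$
\|x_S\|\le(1+\eta/8)\bar q\sqrt{2L}+m\|\bar x\|.
$$

By Lemma A.1(a), with high probability every regular set of size $k$ with

$$
\|x_S\|^2\ge2(1+\eta/2)L\bar q^2 \tag{13}
$$

is therefore breaking. By Lemma A.3, a fixed $S$ is irregular with probability at most $e^{-cp}$, conditionally on its own features.

In part (a), equation (2) gives $kp\ge2(1+\eta)L\bar q^2$. This implies $p\to\infty$, so $\|x_S\|^2/(kp)\to1$ in probability. Thus $S$ is regular and satisfies (13) with high probability.

In part (b) there are three cases. If $\kappa_0=\infty$, the result follows from part (a) and (3).

If $0<\kappa_0<\infty$, pass to a subsequence on which $2kL/p\to s_0\in(0,\infty)$. Then $k=o(p)$ and $\log(n/k)=L+O(\log L)$. Hence both $k\log\lfloor n/k\rfloor$ and $\log\binom nk$ equal $ps_0/2+o(p)$. By (2), $kp\,\tau(2kL/p)\ge2(1+\eta)L\bar q^2$.

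Choose $t\in(1,\tau(s_0))$ so close to $\tau(s_0)$ that $\|x_S\|^2\ge kpt$ implies (13) for large $n$, and that $\{s_0-\Lambda(t)\}/2<c$. Lemma A.4, applied with a slightly larger value of $t$, shows that a set with $\|x_S\|^2\ge kpt$ exists with high probability. The expected number of irregular sets with this property is at most

$$
\binom nke^{-p\Lambda(t)/2}e^{-cp}\to0.
$$

A breaking set therefore exists with high probability.

If $\kappa_0=0$, then $2k-m\ge\eta m/2$ for large $n$, and $\log(1/\alpha)\sim L$. Let $Z_i$ be the first coordinate of $x_i$, and let $S$ index the $k$ largest $Z_i$. By Lemma A.2(a), these are all at least $\{1-o_P(1)\}\sqrt{2L}$. If some $u\in\mathcal U$ were equal to one on $S$, then (9), applied to $-Z_i$ with weights $u_i1\{i\notin S\}$, would give

$$
m\bar Z=\sum_iu_iZ_i\ge\{2k-m-o_P(m)\}\sqrt{2L}.
$$

This contradicts $\bar Z=o_P(1)$, so Lemma A.1(a) applies. ∎

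Corollary 3.2 is part (a) with $k=1$.

### A.4 Proof of Theorem 3.3

It suffices to treat all sets below $k_0$ and one fixed set above it. Note that $k_0=o(m)$ and $k_0L=p/(2\kappa^2)=o(p)$.

Suppose $k\le(1-\eta)k_0$. The calculation in (12) shows that there are $e^{o(p)}$ sets $T$ of size at most $k$. The coordinates of $x_T/\sqrt{|T|}$ are independent, standardized and uniformly sub-Gaussian. Bernstein's inequality therefore gives $P\{\|x_T\|^2>(1+\nu)|T|p\}\le e^{-cp}$ for each fixed $\nu>0$. With high probability, all vectors in (5) consequently satisfy

$$
\|a\|^2\le(2-\eta)L,\qquad\|a\|_\infty\le\frac{Mk+m\|\bar x\|}{m-k}\le\nu_n,
$$

where $\nu_n\to0$ is deterministic.

Fix a vector $a$ with these two bounds and a unit vector $v$. Let $P'$ have density $\ell(x)=\prod_j(1-a_jx^{(j)})$ relative to the law of a feature vector. Each factor is at least $1/2$ for large $n$. Under $P'$, the coordinates are independent and bounded, with means $-a_j$ and variances at least $1/2$. Thus $Y=-\langle v,x+a\rangle$ is centered, with $E'Y^2\ge1/2$ and $E'Y^4\le C$. Hölder's inequality gives

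$$
P'(Y>0)\ge(E'Y^2)^2/(4E'Y^4)\ge c.
$$

By Taylor expansion, $E'\log\ell=\{1+o(1)\}\|a\|^2/2$ and $\operatorname{var}'(\log\ell)=O(L)$. Chebyshev's inequality yields $P'\{\log\ell>(1-\eta/3)L\}\to0$. Hence

$$
P(Y>0)\ge(c/2)e^{-(1-\eta/3)L},
$$

uniformly in $a$ and $v$. Lemma A.2(a) now gives $\psi(v)>\langle v,a\rangle$ for all such pairs, which rules out (6).

Suppose next that $k\ge(1+\eta)k_0$. A vector $u$ equal to one on $S$ has $\|u\|^2\ge k$, so by Lemmas A.1(a) and A.2(b) we may assume $k\le Ck_0$. We have $\|x_S\|^2/(kp)\to1$ in probability. Hence $z=\sqrt{2L}\,x_S/\|x_S\|$ satisfies $\|z\|_\infty=O_P(\sqrt{kL/p})=o_P(1)$.

For $i\notin S$, expanding the coordinate moment generating functions gives $\log E(e^{-\langle z,x_i\rangle}\mid z)=L+o_P(L)$. By Markov's inequality, $\sum_{i\notin S}e^{-\langle z,x_i\rangle}\le ne^{L+o_P(L)}$. Then (7), with $s=(2+\eta/8)L$, shows that $S$ is regular with high probability. It also satisfies (13) with $\bar q=m-k_0$, and the argument preceding (13) shows that it is breaking. ∎

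### A.5 Proof of Theorem 3.4

By equivariance, take $b_0=0$ and $\theta_0=0$. Fix a small $\nu>0$. All statements below hold with high probability, simultaneously for all outlying values and all minimizers.

Let $u$ be as in (4), and put $\pi=(u_i/q)_{i\notin S}$ and $w=\|a\|/\sqrt{2L}$. Then $\pi$ is a probability vector with $\sum\pi_ix_i=-a$, and $\pi\in\Pi$ by Lemma A.2(b). By (11), $w\le\omega+o_P(1)$.

If $\omega>0$, then $k=O(p/L)$. In this case, let $\mathcal N$ be a $\sqrt{\nu L}$-net of the ball of radius $\sqrt{2L}$ in the span of $(x_i)_{i\in S}$. It can be chosen with at most $C^k=e^{o(p)}$ points, independently of the data outside $S$. If $\omega=0$, let $\mathcal N=\{0\}$. In either case, some $z\in\mathcal N$ satisfies $\|z-a\|^2\le2\nu L$.

Since $Ee^{\gamma E_i}=L$, the condition on the $E_i$ in Lemma A.3 holds with probability at least $1-1/L$. By a union bound, (8) holds for all $z\in\mathcal N$. Therefore

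$$
\sum\pi_iE_i\le(1+\nu)L+\tfrac12\|z-a\|^2-\tfrac12\|a\|^2\le(1+2\nu-w^2)L. \tag{14}
$$

Fix $\zeta>0$ such that $s=(1-\nu-\zeta^2)L>0$. For every $\theta$, the halfspace

$$
\{(\epsilon,x):\epsilon-\langle\theta,x\rangle\ge Q(s)+\zeta\sqrt{2L}\|\theta\|\}
$$

has probability at least $e^{-s}P\{N(0,1)\ge\zeta\sqrt{2L}\}=e^{-(1-\nu)L+o(L)}$. By Lemma A.2(a), it contains more than $2m$ observations outside $S$. Thus (F1) gives

$$
\hat b\ge Q(s)+\zeta\sqrt{2L}\|\hat\theta\|.
$$

On the other hand, concavity gives $\epsilon_i\le Q(s)+Q'(s)(E_i-s)$. With (F2) and (14), this yields

$$
\hat b\le Q(s)+(\zeta^2-w^2+3\nu)LQ'(s)+w\sqrt{2L}\|\hat\theta\|+O(he_\alpha).
$$

Since $Q'(s)\ge Q'(L)$, the bandwidth condition absorbs the last term, and we obtain

$$
(\zeta-w)\sqrt{2L}\|\hat\theta\|\le(\zeta^2-w^2+4\nu)LQ'(s). \tag{15}
$$

First take $\zeta=\omega+\sqrt\nu$. Since $w\le\omega+\nu$, inequality (15) gives $\|\hat\theta\|\le\{\omega+O(\sqrt\nu)\}\sqrt{2L}\,Q'(s)$. For small $\nu$, this proves the upper bound.

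For the lower bound, we may assume $\omega>0$. By the upper bound and Lemma A.1(b), the minimizers stay bounded as the responses in $S$ tend to $+\infty$. Hence $u_i\to1$ on $S$, and

$$
w\to\frac{\|x_S-m\bar x\|}{(m-k)\sqrt{2L}}=\omega+o_P(1).
$$

Choose responses for which $w\ge\omega-\nu$, and take $\zeta=\omega-\sqrt\nu$. Dividing (15) by the negative number $\zeta-w$ gives $\|\hat\theta\|\ge\{\omega-O(\sqrt\nu)\}\sqrt{2L}\,Q'(s)$. For small $\nu$, this proves the lower bound. ∎

### A.6 Proof of Theorem 3.7

Put $R=p/d\to\infty$, $t_0=\sqrt{2\log R}$ and $\sigma^2=k+k^2/(n-k)\sim k$.

*Large penalty.* Suppose $n\lambda\ge(1+\eta)\sigma t_0$. With $V_u=\sum_{i\in S}(u_i-\alpha)(x_i-\bar x_c)$, inequality (6) can be written as

$$
q\{\psi(v)+\langle v,\bar x_c\rangle\}^++n\lambda\|v\|_1\le\langle v,V_u\rangle. \tag{16}
$$

Let $H(g)$ be the Euclidean distance from $g$ to $[-t_0,t_0]^p$. It is convex and 1-Lipschitz, and $\langle v,g\rangle\le t_0\|v\|_1+H(g)$ for unit $v$. For standard Gaussian $g$, its mean $\mu$ satisfies $\mu^2\le Cpe^{-t_0^2/2}/t_0^3=o(d)$.

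For fixed $u$, the coordinates of $V_u/\sigma$ are independent centered Gaussians with variance at most one. The maximum of $H(V_u/\sigma)$ over $[0,1]^S$ is attained at a vertex. For a constant $A$, it therefore exceeds $\Delta=\mu+A\sqrt k$ with probability at most $2^ke^{-A^2k/2}$. This is arbitrarily small for large $A$. Note that $\Delta=o(\sqrt n)$ and $\sigma\Delta=O(m)$.

Off this exceptional event, (16) implies

$$
v\in\mathcal T:=\{v:\|v\|=1,\ t_0\|v\|_1\le\Delta/\eta\},\qquad\psi(v)+\langle v,\bar x_c\rangle\le C. \tag{17}
$$

If $\mathcal T$ is empty, we are done. Otherwise, its Gaussian width satisfies $E\sup_{v\in\mathcal T}\langle v,g\rangle\le\Delta/\eta+\mu=o(\sqrt n)$. Consequently $\sup_{v\in\mathcal T}|\langle v,\bar x_c\rangle|=o_P(1)$.

Let $f(t)=\min\{(t-C-1)^+,1\}$, and let $Z$ be standard normal. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give

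$$
E\sup_{v\in\mathcal T}\Big|\frac1n\sum_if(-\langle v,x_i\rangle)-Ef(Z)\Big|\le\frac4{\sqrt n}E\sup_{v\in\mathcal T}\langle v,g\rangle\to0.
$$

Since $Ef(Z)>0$ and $m/n\to0$, it follows that $\inf_{v\in\mathcal T}\psi(v)>C+1$ with high probability. This contradicts (17). Letting $A\to\infty$ proves the first assertion.

*Small penalty.* Suppose $n\lambda\le(1-\eta)t_0\sqrt k$ with $\eta\in(0,1)$. Let $J$ be the set of coordinates at which $x_S$ has absolute value at least $(1-\eta/2)t_0\sqrt k$. Its size is binomial with mean $dR^{\eta-\eta^2/4+o(1)}$. Since $d\ge1$, we have $|J|\ge dR^{\eta/2}$ with high probability.

Suppose that $u\in\mathcal U$ equals one on $S$. Then

$$
\Big\|(1-\alpha)x_S+\sum_{i\notin S}(u_i-\alpha)x_i\Big\|_\infty\le n\lambda. \tag{18}
$$

If $d=m^2/k$, let $v$ be the unit vector supported on $J$ whose entries have equal magnitudes and the signs of $x_S$. Given $x_S$, the variables $Z_i=-\langle v,x_i\rangle$, $i\notin S$, are independent standard normals. Pairing (18) with $v$ and using (9), we obtain

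$$
cmR^{\eta/4}\le ct_0\sqrt{k|J|}\le\sum_{i\notin S}(u_i-\alpha)Z_i\le m\sqrt{2\log(1/\alpha)}+O_P(m).
$$

This contradicts $\log R/\log\log(1/\alpha)\to\infty$.

If $d=n$, restrict all vectors to the coordinates in $J$, and let $g$ be the restriction of $x_S$. Let $\mathsf P$ project onto the span of the restricted features outside $S$. Given $x_S$, this is a uniformly random subspace of dimension $n-k=o(|J|)$, so $\|\mathsf Pg\|=o_P(\|g\|)$. Applying $I-\mathsf P$ to the vector in (18) gives

$$
\{1-o_P(1)\}(1-\eta/2)t_0\sqrt{k|J|}\le n\lambda\sqrt{|J|},
$$

which is again a contradiction. In both cases, with high probability no such $u$ exists, and Lemma A.1(a) completes the proof. ∎

## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, **47**, 207–217.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems*, **34**.

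Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, **33**, 806–839.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, **22**, 1–53.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, 85–94.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association*, **87**, 143–148.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, **81**, 171–175.

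Garnaev, A. Yu. and Gluskin, E. D. (1984). On widths of the Euclidean ball. *Soviet Mathematics Doklady*, **30**, 200–204.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, **20**, 305–330.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, **58**, 1195–1214.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, **232**, 367–388.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. In *Symposium on Simplicity in Algorithms*. arXiv:1809.08055.

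Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Mendelson, S., Pajor, A. and Tomczak-Jaegermann, N. (2007). Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geometric and Functional Analysis*, **17**, 1248–1282.

Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *The Annals of Statistics*, **27**, 1164–1177.

SHQR. *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*. Manuscript.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.
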